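# Sorting in Large Networks: Coalitions and the Limits to Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with complementary types form at most $\kappa$ links each and value indirect connections with decay factor $\delta$. Bjerre-Nielsen (2015) shows that if $\beta=\delta(\kappa-1)<1$, then strongly stable networks in large populations are almost perfectly sorted. We ask when such networks exist. For $\beta<1$ there is an explicit threshold $\beta^*$. At or below it, a vanishing average subsidy sustains a strongly stable network. Above it, large markets have no strongly stable network, and the required subsidy is proportional to the population. We also find the corresponding condition for every coalition size. With an interval of types and a smooth, monotone, equally shared link value, $\beta^*=0$, and for every $\beta\in(0,1)$ at most three agents suffice to block any efficient network in a large market. Finally, for $\kappa\ge3$ and a generic link value on finitely many (at least two) types, non-existence holds from $\beta^*$ up to a point strictly above one.

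## 1. Introduction

Friends and collaborators tend to resemble one another. The standard economic explanation is that of Becker (1973): when types are complements, a low type cannot pay a high type enough to break up a sorted match. Bjerre-Nielsen (2015) carries this argument over to the connections model of Jackson and Wolinsky (1996), with a quota $\kappa$ on links and decay factor $\delta$. His Proposition 3 assumes *asymptotic independence*, $\delta(\kappa-1)<1$, and concludes that strongly stable networks are asymptotically perfectly sorted.

That result leaves open whether strongly stable networks exist. Its author suggests that failures of existence may be limited in scope, and that they could be measured by the cost of stability. We carry out this measurement. We find that Becker's condition is not enough, and we identify the condition that replaces it.

The reason is an unpriced externality. A low type who enters a network of high types benefits from all of them, but has to compensate only those who link to her.

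**Contributions.** The first contribution is an exact condition under asymptotic independence. For every coalition size, Theorem 1 determines when an asymptotically efficient network can be made stable at vanishing cost per agent. For pairs, Becker's condition suffices. The condition tightens as coalitions grow to size $\kappa+1$, and larger coalitions add nothing. This gives an explicit threshold $\beta^*$ for $\delta(\kappa-1)$ (Corollary 1).

The second contribution is to show that the failure can be severe. With an interval of types and a smooth, monotone, equally shared link value, the threshold is zero (Corollary 2). With two types, of which the envied one is sufficiently common, we compute the exact asymptotic cost of stabilizing an efficient network (Proposition 2).

The third contribution concerns stronger spillovers. For $\kappa\ge3$ and generic values on a finite set of at least two types, even approximate strong stability is impossible in large markets on an interval that starts at $\beta^*$ and extends beyond one (Theorem 2). The sorting result thus has no non-vacuous extension just past asymptotic independence. For suitable two-type economies, non-existence covers any given compact range of decay factors in $(0,1)$ (Theorem 3).

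**Related literature.** The closest work is Bjerre-Nielsen (2015, 2020). Like de Martí and Zenou (2017), these papers give conditions under which sorted networks are pairwise stable and yet inefficient. In Theorem 1 the tension is reversed: sorting is efficient and yet unstable.

Strong stability in networks is studied by Dutta and Mutuswami (1997) and Jackson and van den Nouweland (2005). Bloch and Jackson (2007) show that transfers on one's own links need not support efficient networks. The possibility of non-existence is therefore known. What we add is its exact boundary in large markets, and its persistence under approximation. This persistence contrasts with large games without externalities across coalitions, whose approximate cores are non-empty (Kaneko and Wooders, 1982; Wooders, 1983). It also contrasts with Kolotilin and Wolitzky (2026), where peer effects stay within groups and personalized prices support an efficient equilibrium.

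Our blocking move resembles the free-riding on rich communities discussed by Hamilton (1975). The proofs adapt the equal-treatment idea of Debreu and Scarf (1963) and the shortcut effect of Watts and Strogatz (1998). The cost of stability is due to Bachrach et al. (2009).

**Paper organization.** Section 2 sets out the model. Section 3 treats asymptotic independence, Section 4 treats stronger spillovers, and Section 5 concludes. Auxiliary results are in Appendix A and proofs are in Appendix B.

## 2. Model

We use the model of Bjerre-Nielsen (2015) with a degree quota and constant decay. Each agent $i\in N=\{1,\dots,n\}$ has a type $x_i$ in a compact set $X\subset\mathbb R$. As $n\to\infty$, the distribution of types converges weakly to a distribution $\pi$ with support $X$. The number of agents of type $x$ is $n_x$.

**Linking and networks.** A network $\mu$ is a set of undirected links in which every agent has at most $\kappa\ge2$ links. The neighbors of $i$ form the set $\nu_i$. The distance between $i$ and $j$ is $p_{ij}$, which is infinite if they are not connected. A network is *perfectly sorted* if all links join equal types.

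**Utility.** For $\delta\in(0,1)$ and a continuous function $z>0$ with maximum $\bar z$,
$$u_i(\mu)=\sum_{j\ne i}\delta^{p_{ij}-1}z(x_i,x_j).$$
Write $\beta=\delta(\kappa-1)$. Welfare is $U=\sum_iu_i$, with maximum $U^*$. A sequence of networks is *asymptotically efficient* if $U^*-U=o(n)$. Define
$$a(x,y)=z(x,x)-z(x,y),\qquad \Delta(x,y)=a(x,y)+a(y,x).$$
Thus $a(x,y)$ is what type $x$ loses when a partner of her own type is replaced by one of type $y$. If $a(x,y)<0$, we say that $x$ *envies* $y$.

Throughout we assume that $\Delta(x,y)>0$ for $x\neq y$. This follows from Becker's condition that the total link value $z(x,y)+z(y,x)$ is strictly supermodular.

**The game framework.** An *outcome* is a network together with net transfers $\tau_{ij}=-\tau_{ji}$ from $j$ to $i$. A transfer on a link changes only by consent or when the link is cut. A payment between unlinked agents could simply be withdrawn, so we set it to zero. Let $T_i=\sum_j\tau_{ij}$. The net payoff of $i$ is $s_i=u_i+T_i$.

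**Stability.** A coalition $t$ may cut links that involve a member and form links between members, subject to the quota. Members can redistribute among themselves, so the *gain* from a move to $\tilde\mu$ is
$$\sum_{i\in t}\big(u_i(\tilde\mu)-u_i(\mu)\big)-\sum_{i\in t,\ j\notin t,\ ij\in\mu\setminus\tilde\mu}\tau_{ij}.$$
An outcome is *$k$-stable* if no coalition of at most $k$ agents has a move with positive gain. It is *strongly stable* if this holds for $k=\infty$. A network has these properties if it has them for some transfers.

To measure instability, let agent $i$ receive a subsidy $\sigma_i\ge0$ which she forfeits by deviating. Stability *with subsidies* means that no gain exceeds $\sum_{i\in t}\sigma_i$. The *cost of stability* is the least total subsidy with which some outcome is strongly stable. An outcome is *$\varepsilon$-strongly stable* if the subsidies $\sigma_i=\varepsilon U^*/n$ suffice.

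## 3. Stability of sorting

In this section $\beta<1$. In a large sorted network with full quotas and no short cycles, each link gives access to agents of total weight close to $1+\beta+\beta^2+\dots=1/(1-\beta)$. The following example shows how a coalition can exploit this.

**Example 1.** Let $z(x,y)=xy$, $X=\{1,2\}$, $\kappa=3$ and $\delta=0.3$, so that $\beta=0.6$. Take such a network, without transfers. Let the three neighbors of a high type drop her and link to a low type instead, who gives up her old links. The entrant's utility rises from about $7.5$ to about $15$, while each of her hosts loses only $2$. The four agents gain about $1.5$. The remaining losses fall on agents who have no say in the move.

### 3.1. The threshold

For $2\le k\le\infty$ define
$$\theta_k=\delta\cdot\min\{k-2,\ \kappa-1\}.$$

**Condition 1.** $\Delta(x,y)\ge\theta_k\,a(x,y)$ for all $x,y\in X$.

**Theorem 1.** *Suppose $\beta<1$ and fix $2\le k\le\infty$.*

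*(i) If Condition 1 holds, some asymptotically efficient sequence of networks is $k$-stable with no transfers and total subsidy $o(n)$. If moreover $X$ is finite and every $\kappa n_x$ is even, the networks can be chosen perfectly sorted, with $\max_i\sigma_i\to0$.*

*(ii) If Condition 1 fails, there is $c>0$ such that, for all large $n$, every outcome that is $k$-stable with subsidies $\sigma$ satisfies*
$$\sum_i\sigma_i+(U^*-U)\ge cn.$$

The decisive coalition consists of one entrant and as many hosts as she can link to. With a single host, all of the entrant's other links lead to her own type, and Becker's argument applies. Each additional host redirects one of those links towards the hosts' type, which makes the entrant cheaper to accept.

Since $\theta_\infty=\beta$, the threshold for strong stability is
$$\beta^*=\min\Big\{1,\ \inf_{a(x,y)>0}\frac{\Delta(x,y)}{a(x,y)}\Big\}.$$
It is below one exactly when some type envies another.

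**Corollary 1.** *Suppose $\beta<1$. If $\beta\le\beta^*$, the cost of stability is $o(n)$. If $\beta>\beta^*$, it is at least $cn$ for some $c>0$ and all large $n$, so no strongly stable network exists.*

For $z(x,y)=xy$ with finitely many positive types, $\beta^*=1-\max_{y<x}y/x$. The threshold is therefore small as soon as two types are close. With a continuum of types it vanishes.

**Corollary 2.** *Suppose $X$ is a non-degenerate interval, $z$ is twice continuously differentiable, and $\partial_2z(x,x)\ne0$ for some $x$. Then $\beta^*=0$. For every $\beta\in(0,1)$ and all large $n$, no network is strongly stable and no efficient network is $3$-stable.*

The assumption on $\partial_2z$ holds if the total link value is shared equally and is monotone, that is, has a positive derivative in type.

### 3.2. Exact stability and its cost

Theorem 1(i) uses vanishing subsidies. When the quota is two and types are finite, none are needed strictly below the threshold.

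**Proposition 1.** *Suppose $\kappa=2$ and $X$ is finite. For all large $n$, a strongly stable network exists if $\delta<\beta^*$, and none exists if $\delta>\beta^*$.*

Above the threshold we can compute the cost of sustaining efficiency.

**Proposition 2.** *Suppose $X=\{x,y\}$, $\beta<1$, $\pi(x)\ge\kappa\pi(y)$ and*
$$G=\frac{\kappa}{1-\beta}\big(\beta a(x,y)-\Delta(x,y)\big)>0.$$
*The least total subsidy that makes an asymptotically efficient sequence of networks strongly stable is $(\pi(y)G+o(1))n$.*

With the link values of Example 1 and $\beta>1/2$, this amounts to paying each low type a fraction $2\beta-1$ of her entire utility from the network.

## 4. Limits beyond asymptotic independence

When $\beta\ge1$, the maximal average utility grows with the population. We do not know the efficient networks in this range, but we can show non-existence without identifying them.

**Theorem 2.** *Suppose $\kappa\ge3$, $2\le|X|<\infty$, and $a(x,y)\ne0$ whenever $x\ne y$. There is $\bar\beta>1$ with the following property. For every $\delta$ with $\beta^*<\beta<\bar\beta$, there is $\varepsilon>0$ such that no outcome is $\varepsilon$-strongly stable for large $n$.*

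If some type envies another, the cause is the move in Example 1. If no type does, then $\beta^*=1$ and a different conflict arises. For $\beta$ close to one, stability forces the types into separate components. But for $\beta>1$, adding on the order of $n/\log n$ links across these components raises welfare by a fixed percentage.

Under the parity condition of Theorem 1(i), $\beta^*$ is thus the exact point at which approximate strong stability is first lost in each of these economies. For economies without envy, asymptotic independence is sharp.

Theorem 2 does not say how far above one $\bar\beta$ lies. In some economies non-existence covers almost the whole range of decay factors.

**Theorem 3.** *Fix $\kappa\ge3$ and $0<\delta_0<\delta_1<1$. There is $q\in(0,1)$ such that the economy with*
$$X=\{q,1\},\qquad \pi(1)=q,\qquad z(x,y)=y(1+qx)$$
*has the following property. For each $\delta\in[\delta_0,\delta_1]$ there is $\varepsilon>0$ such that no outcome is $\varepsilon$-strongly stable for large $n$.*

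The total link value here is supermodular and monotone. When $\beta\ge1$, competition for positions forces all agents to earn nearly the same, while the few high types would earn much more on their own.

## 5. Concluding discussion

Our results do not contradict the large-population sorting result of Bjerre-Nielsen (2015). They delimit the range in which it has content. Under asymptotic independence, complementarity makes sorting asymptotically efficient. For coalitions to accept it, the complementarity $\Delta(x,y)$ must also be at least $\beta$ times the loss $a(x,y)$.

The results rely on payments being attached to links. Contracts that let an agent restrict her partners' other links could price the externality, and we have not studied them.

Some cases remain open. For $\kappa\ge3$ our existence results are approximate, and we do not know when the vanishing subsidies can be dropped. We also do not settle the point $\beta=\beta^*=1$, or the range $\beta\ge\bar\beta$ for general link values.

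## Appendix A. Auxiliary results

Write $b=\kappa-1$ and $r^+=\max\{r,0\}$. The *reach* of agent $i$ is $m_i=\sum_{j\ne i}\delta^{p_{ij}-1}$. Summing over unordered pairs gives
$$U=\sum_iz(x_i,x_i)\,m_i-\sum_{\{i,j\}}\delta^{p_{ij}-1}\Delta(x_i,x_j).\tag{1}$$
An agent can cut all links on which she pays. Any outcome that is stable with subsidies therefore satisfies
$$\sum_j(-\tau_{ij})^+\le u_i+\sigma_i.\tag{2}$$
Under strong stability the grand coalition can choose any network, so
$$U^*-U\le\sum_i\sigma_i.\tag{3}$$

### A.1. The case $\beta<1$

Here $m_i\le\bar m:=\kappa/(1-\beta)$. The first lemma bounds what any coalition can achieve from a sorted network.

**Lemma 1.** *Let a coalition $t$ of at most $k$ agents move from a perfectly sorted network to $\tilde\mu$. Then for every $i\in t$,*
$$u_i(\tilde\mu)\le\bar m\,z(x_i,x_i)-\sum_{j\in t\setminus\{i\}}w_{ij}\,a(x_i,x_j),\qquad w_{ij}=\frac{\delta^{p_{ij}(\tilde\mu)-1}}{1-\beta}(1-h_{ij}),$$
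*where $0\le h_{ij}\le\theta_k$ and $\sum_jw_{ij}\le\bar m$.*

*Proof.* Take a breadth-first tree of $\tilde\mu$ rooted at $i$, and complete it with fictitious vertices to the infinite $\kappa$-regular tree. Give a vertex at depth $d\ge1$ the weight $\delta^{d-1}$. The total weight is $\bar m$.

The *owner* of a vertex is the last member of $t$ on the path to it from the root, the vertex itself included. Every link with an end outside $t$ is an old link, so each real agent has the type of her owner. Give fictitious vertices their owner's type too. Counting them only increases $u_i$. This gives the inequality, with $w_{ij}$ the weight owned by $j$, and it gives $\sum_jw_{ij}\le\bar m$.

If $j$ is not connected to $i$, set $h_{ij}=0$. Otherwise the subtree at $j$ has weight $\delta^{p_{ij}-1}/(1-\beta)$. Agent $j$ owns all of it except the subtrees of those members $j'$ whose nearest ancestor in $t$ is $j$. Hence $h_{ij}=\sum_{j'}\delta^{p_{ij'}-p_{ij}}\le\delta(k-2)$. Since $j$ owns herself, $(1-h_{ij})/(1-\beta)\ge1$, so also $h_{ij}\le\beta$. ∎

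### A.2. The case $\beta\ge1$

Here $b\ge2$ and $\delta\ge1/b$. Let
$$\ell=\lceil\log_bn\rceil,\qquad M=\sum_{d=0}^{\ell}\beta^d.$$
Note that $M>\ell$ and $n\delta^\ell\le\beta^\ell$. In a rooted tree on at most $n$ agents, each with at most $b$ children, the sum of $\delta^{\text{depth}}$ is at most $\sum_{d<\ell}\beta^d+n\delta^\ell\le M$. Thus $m_i\le\kappa M$ and $U^*/n\le\kappa\bar zM$.

Call an outcome *$\varepsilon$-admissible* if it is strongly stable with subsidies $\sigma_i=\varepsilon M$. To prove Theorems 2 and 3 for $\beta\ge1$, it suffices to rule out $\varepsilon$-admissible outcomes for small $\varepsilon$.

**Lemma 2 (secession).** *In an $\varepsilon$-admissible outcome, the average net payoff of type $x$ is at least*
$$\kappa\,z(x,x)\sum_{d\ge0}\beta^d\Big(1-\frac{9\kappa b^d}{n_x}\Big)^+-\varepsilon M.$$

*Proof.* Let the agents of type $x$ cut all their links. Suppose first that $\kappa n_x$ is even. Give each of them $\kappa$ slots, pair the slots uniformly at random, and discard loops and repeated links.

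Reveal the pairing in breadth-first order from an agent $i$. At stage $e\ge0$ we reveal the partners of at most $\kappa b^e$ slots belonging to agents at distance $e$. At most $2\kappa b^e$ agents are discovered by the end of this stage. Each of these slots is therefore paired to an already discovered agent with probability at most $2\kappa b^e/n_x$.

Such an event wastes two slots, and so removes at most $2b^{d-e}$ of the $\kappa b^d$ potential agents at distance $d+1$. The expected shortfall at that distance is at most
$$\sum_{e\le d}\kappa b^e\cdot\frac{2\kappa b^e}{n_x}\cdot2b^{d-e}\le\kappa b^d\cdot\frac{8\kappa b^d}{n_x}.$$
If $\kappa n_x$ is odd, leave one agent isolated. Replacing $8$ by $9$ covers this case. Some realization has at least the expected total utility, and the coalition can move to it. ∎

Let $u_v^y=\sum_{j\ne v}\delta^{p_{vj}-1}z(y,x_j)$ be the value of $v$'s position to type $y$.

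**Lemma 3 (replacement).** *There is $C$, depending only on $\kappa$ and $\bar z$, such that in an $\varepsilon$-admissible outcome, whenever $p_{iv}\ge3$,*
$$s_i\ge u_v^{x_i}+T_v-C\big(1+\varepsilon M+\delta^{p_{iv}}M\big).$$

*Proof.* Consider the coalition $\{i\}\cup\nu_v$. Agent $i$ cuts all her links, and each neighbor of $v$ replaces $v$ by $i$. The coalition's transfers change by $T_v-T_i$. The change of type at $v$'s position costs each neighbor at most $\bar z$.

The only other losses concern shortest paths through $i$'s old position. Seen from a position $j\in\{v\}\cup\nu_v$, the agents reached by such paths have weight at most $\delta^{p_{ij}-1}(1+\kappa M)\le b^2\delta^{p_{iv}}(1+\kappa M)$. The gain is therefore at least $u_v^{x_i}+T_v-s_i-C(1+\delta^{p_{iv}}M)$. It cannot exceed $(\kappa+1)\varepsilon M$. ∎

## Appendix B. Proofs

### B.1. Stability of sorting

**Proof of Theorem 1(i).** We use the following standard fact. For fixed $\kappa$ and $g$, and all large $n'$ with $\kappa n'$ even, there is a $\kappa$-regular graph on $n'$ vertices with no cycle shorter than $g$. For $\kappa\ge3$ see Bollobás (1980); for $\kappa=2$ take a cycle.

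First let $X$ be finite. Place such a graph on each type, with $g\to\infty$, leaving one agent isolated if $\kappa n_x$ is odd. Use no transfers and set
$$\sigma_i=\bar m\,z(x_i,x_i)-u_i(\mu).$$
Apart from the isolated agents, $\sigma_i\to0$ uniformly. By (1) the networks are asymptotically efficient, and
$$U^*=\bar m\sum_iz(x_i,x_i)-o(n).\tag{4}$$

By Lemma 1, the gain of a coalition $t$ of at most $k$ agents is at most
$$\sum_{i\in t}\sigma_i-\sum_{\{i,j\}\subseteq t}\frac{\delta^{p_{ij}(\tilde\mu)-1}}{1-\beta}\Big[\Delta(x_i,x_j)-h_{ij}\,a(x_i,x_j)-h_{ji}\,a(x_j,x_i)\Big].\tag{5}$$
The bracket is affine in $(h_{ij},h_{ji})\in[0,\theta_k]^2$. At the four corners it equals
$$\Delta,\qquad\Delta-\theta_ka(x_i,x_j),\qquad\Delta-\theta_ka(x_j,x_i),\qquad(1-\theta_k)\Delta.$$
All four are non-negative under Condition 1, which proves stability.

For general $X$, round types to a finite subset of $X$ so that $z$ changes by at most $\omega$. Apply the construction to the rounded types, leaving classes of fewer than $\sqrt n$ agents isolated. Rounding changes each utility by at most $\bar m\omega$ in every network. It therefore suffices to add $2\bar m\omega$ to each subsidy, and welfare is within $2\bar m\omega n+o(n)$ of $\bar m\sum_iz(x_i,x_i)$. Now let $\omega\to0$ slowly. ∎

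Note that (4) holds whether or not Condition 1 does.

**Proof of Theorem 1(ii).** Let $r=\min\{k-1,\kappa\}$, so that $\theta_k=\delta(r-1)$. Choose $x,y$ with
$$G_k:=\frac r{1-\beta}\big(\theta_ka(x,y)-\Delta(x,y)\big)>0.$$
Suppose that $\sum_i\sigma_i+U^*-U=o(n)$ along a subsequence. Steps 1 and 2 use only stability and $U^*-U=o(n)$.

*Step 1: almost all agents are regular.* Fix $R$ and $\rho>0$. Call $i$ *regular* if exactly $\kappa b^{d-1}$ agents lie at each distance $d=1,\dots,R$ from her, and all their types are within $\rho$ of $x_i$. By (1) and (4),
$$\sum_i(\bar m-m_i)=o(n),\qquad\sum_{ij\in\mu}\Delta(x_i,x_j)=o(n).$$
A missing agent at distance at most $R$ implies $\bar m-m_i\ge\delta^{R-1}$. By compactness, for each $\rho'>0$ only $o(n)$ links join types more than $\rho'$ apart. Since degrees are bounded, all but $o(n)$ agents are regular.

*Step 2: the move.* Take a regular entrant $j$ with type within $\rho$ of $y$, and regular hosts $i_1,\dots,i_r$ with types within $\rho$ of $x$. Let all of them be more than $2R$ apart. The entrant cuts the $r$ links on which she receives least, each host cuts the one on which she receives least, and the entrant links to every host. The transfers given up total at most $(rT_j+\sum_eT_{i_e})/\kappa$.

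The members' neighborhoods of radius $R$ are disjoint, so we can bound their new utilities from below by counting along breadth-first trees. The following amounts are correct up to errors that vanish as $R\to\infty$ and $\rho\to0$.

Each branch has weight $1/(1-\beta)$. The entrant replaces $r$ branches of type $y$ by branches of type $x$, and gains $-r\,a(y,x)/(1-\beta)$. A host's new branch consists of the entrant, the entrant's $\kappa-r$ old branches, and the branches of the other $r-1$ hosts. The weight of type $y$ in it is
$$1+\frac{\delta(\kappa-r)}{1-\beta}=\frac{1-\theta_k}{1-\beta}.$$
Each host thus loses $(1-\theta_k)a(x,y)/(1-\beta)$. These changes sum to $G_k$. Given $\eta>0$, we can therefore fix $R$ and $\rho$ so that stability implies
$$\sigma_j+\frac r\kappa T_j+\sum_{e=1}^r\Big(\sigma_{i_e}+\frac{T_{i_e}}\kappa\Big)\ge G_k-\eta.\tag{6}$$

*Step 3: transfers cannot prevent the move.* Let $\phi:X\to[0,1]$ be continuous, with $\phi(x)=1$ and $\phi=0$ at distance $\rho$ or more from $x$. By (2), $|\tau_{ij}|\le\bar m\bar z+\sigma_i+\sigma_j$. With Step 1 this gives
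$$\sum_i\phi(x_i)T_i=\sum_{ij\in\mu}\tau_{ij}\big(\phi(x_i)-\phi(x_j)\big)=o(n).$$

We claim that a positive fraction of all agents are regular, have $\phi(x_i)>0$, and satisfy $\sigma_i\le\eta$ and $T_i\le\eta$. Otherwise, along a subsequence, all but $o(n)$ agents with $\phi(x_i)>0$ have $T_i>\eta$. The sum above is then at least $\eta n\int\phi\,d\pi-o(n)$, a contradiction.

The same holds near $y$. We can thus choose the entrant and hosts, far apart, among such agents. Then (6) gives $G_k\le(2r+3)\eta$, which is false for small $\eta$. ∎

**Proof of Corollary 1.** For $k=\infty$, Condition 1 is equivalent to $\beta\le\beta^*$. Apply Theorem 1 and (3). ∎

**Proof of Corollary 2.** By continuity we may take $x$ in the interior of $X$. As $y\to x$,
$$\Delta(x,y)=O\big((y-x)^2\big),\qquad a(x,y)=-\partial_2z(x,x)(y-x)+O\big((y-x)^2\big).$$
Approach $x$ from the side on which $a(x,y)>0$. Then $\Delta/a\to0$, so $\beta^*=0$ and Condition 1 fails for every $k\ge3$. ∎

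**Proof of Proposition 1.** Here $\beta=\delta$, and non-existence follows from Corollary 1. For $\delta<\beta^*$, arrange each type in a single cycle, without transfers.

A move that creates no link across types benefits nobody. Indeed, an agent can have at most two others at each distance, and the cycle places all agents of her type as close as this allows.

Suppose instead that a move creates a link across types. Since $\delta<\beta^*$ and $X$ is finite, the brackets in (5) for distinct types are at least some $c>0$. For equal types they are zero. The quantities $\bar mz(x_i,x_i)-u_i$ in (5) are $O(\delta^{\min_xn_x/2})$. The gain is therefore at most $O(n\delta^{\min_xn_x/2})-c$, which is negative for large $n$. ∎

**Proof of Proposition 2.** *Upper bound.* Use the networks and subsidies from the proof of Theorem 1(i), and add $G$ to the subsidy of each agent of type $y$. Note that $G>0$ implies $a(x,y)>0$. For coalition members $i$ of type $x$ and $j$ of type $y$, we have $1-h_{ij}\ge1-\beta\ge(1-\beta)(1-h_{ji})$. Hence $w_{ij}\ge(1-\beta)w_{ji}$, and
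$$-w_{ij}\,a(x,y)-w_{ji}\,a(y,x)\le w_{ji}\big(\beta a(x,y)-\Delta(x,y)\big).$$
For fixed $j$ these terms sum to at most $G$, because $\sum_iw_{ji}\le\bar m$. Lemma 1 gives stability.

*Lower bound.* We may assume $\sum_i\sigma_i=O(n)$, and then $\sum_i|T_i|=O(n)$ by (2). Use Steps 1 and 2 above with $r=\kappa$ and $\rho<|x-y|$. Let $\Sigma_x$ and $F_x$ be the total subsidy and total net transfer of the regular agents of type $x$, and likewise for $y$.

Average (6) over all valid choices of entrant and hosts. Each member is then uniform among the regular agents of her type, up to a factor $1+O(1/n)$. Thus
$$\frac{\Sigma_y+F_y}{\pi(y)n}+\frac{\kappa\Sigma_x+F_x}{\pi(x)n}\ge G-\eta-o(1).$$
Regular agents of different types are not linked. So $F_x^++F_y^+$ is at most the total paid by irregular agents, which by (2) is at most their total subsidy plus $o(n)$. Since $\pi(x)\ge\kappa\pi(y)$, the left side is at most $\sum_i\sigma_i/(\pi(y)n)+o(1)$. Let $\eta\to0$. ∎

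### B.2. Limits beyond asymptotic independence

Let $c_0=\min_x\pi(x)/2$. Call a network *split* if there are disjoint sets $A$ and $B$, each a union of components with at least $c_0n$ agents in total, such that $m_i\ge M$ for all $i\in A\cup B$.

**Lemma 4.** *Under the assumptions of Theorem 2 there is $\eta>0$ with the following property. If $1\le\beta<1+\eta$, $n>1/\eta$, and an outcome is $\eta$-admissible, then no type envies another and the network is split.*

*Proof.* Take any sequence of $\varepsilon$-admissible outcomes with $\beta\ge1$, $\beta\to1$, $n\to\infty$ and $\varepsilon\to0$. It suffices to show that the conclusion eventually holds. Along the sequence, $\delta\to1/b$, $M\to\infty$ and $\beta^\ell/M\to0$. All error terms below are uniform over agents.

Let $m_v^x$ be the part of $m_v$ due to agents of type $x$. Call $v$ *$x$-pure* if $m_v^x\ge\kappa M-o(M)$. In that case $u_v^y=\kappa Mz(y,x)+o(M)$ for every $y$.

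*Step 1: typical agents.* For fixed $L$ we have $\sum_{d\le\ell-L}\beta^d\ge M-L\beta^\ell=M-o(M)$. Letting $L$ grow slowly, Lemma 2 shows that type $x$ has average net payoff at least $\kappa Mz(x,x)-o(M)$. Summing over types and using (1) gives $\sum_i(\kappa M-m_i^{x_i})=o(nM)$. So all but $o(n)$ agents are pure for their own type. Call them *typical*.

The average of $T_i$ over each type is consequently at least $-o(M)$. Transfers sum to zero, so each such average is $o(M)$. Also $|T_i|=O(M)$ by (2). Each type therefore has at least $\sqrt n$ typical agents with $T_i\le o(M)$, and at least $\sqrt n$ with $T_i\ge-o(M)$. Among any $\sqrt n$ agents, one is at distance at least $\ell/3$ from any given agent.

*Step 2: equal treatment.* Let $v$ be any agent and $y$ any type. Apply Lemma 3 twice. First let $v$ replace a distant typical agent of her own type with $T_i\ge-o(M)$. Then let a distant typical agent of type $y$ with $T_i\le o(M)$ replace $v$. This gives
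$$s_v\ge\kappa Mz(x_v,x_v)-o(M),\tag{7}$$
$$u_v^y+T_v\le\kappa Mz(y,y)+o(M).\tag{8}$$
In (8), take $v$ typical of type $x$ with $T_v\ge-o(M)$. We obtain $z(y,x)\le z(y,y)$, so no type envies another. Since there are no ties, $a(y,x)>0$ for all $y\ne x$.

*Step 3: all agents within distance two of an $x$-pure agent have type $x$.* Let $v$ be $x$-pure. Then (8) with $y=x$ gives $T_v\le o(M)$. Now (7) gives $a(x_v,x)\le o(1)$, so $x_v=x$.

Next let $i\in\nu_v$, and take a breadth-first tree from $v$. Each branch has weight at most $M$. So the weight of type $x$ is at least $M-o(M)$ in the branch of $i$, and at least $bM-o(M)$ in the other branches together. Seen from $i$, the former agents are one step closer and the latter at most one step further away. Hence
$$m_i^x\ge M/\delta+\delta bM-o(M)=\kappa M-o(M).$$
Thus $i$ is $x$-pure. Applying this twice proves the claim.

*Step 4: if $v$ and all her neighbors have type $x$, then $v$ is $x$-pure.* For a link $ij$, define the value to type $x$ of the branch behind $j$ as
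$$V_{ij}=\sum_{w\in N}\delta^{p_{jw}(\mu\setminus\{ij\})}z(x,x_w)\le\bar zM.$$
A shortest path from $i$ either starts with $ij$ or avoids it. So an agent $i$ of type $x$ has
$$u_i\le V_{ji}/\delta+V_{ij}.\tag{9}$$

Fix $i\in\nu_v$. Define her overlap with $j$ as $O_j=\sum_w\min\{\delta^{p_{iw}},\delta^{p_{jw}}\}$. Each term is at most $\delta^{\ell-L}+\delta^{p_{iw}}\mathbf 1[p_{jw}\le\ell-L]$. The average of $O_j$ over $j\in N$ is therefore at most $\delta^{-L}\beta^\ell+O(b^{-L}M)$. This is $o(M)$ when $L$ grows slowly.

We can thus choose a typical $j$ of type $x$ with $O_j=o(M)$ and $p_{ij}\ge\ell/3$. Let $j'$ be a neighbor of $j$. She has type $x$ by Step 3, and $O_{j'}\le O_j/\delta$. Exchanging the names $j$ and $j'$ if necessary, we may assume
$$V_{j'j}-V_{jj'}-\tau_{jj'}\ge0.\tag{10}$$

Let $i$ cut $iv$, let $j$ cut $jj'$, and let them link. Write $\hat p$ for distances after the two cuts and before the new link. The new weight of $w\ne i$ for $i$ is $\max\{\delta^{\hat p_{iw}-1},\delta^{\hat p_{jw}}\}$. Replacing each maximum by the sum changes her utility by $O(O_j)=o(M)$. Since the two cut links are far apart, each cut lowers the branch value at the other by $O(\delta^{\ell/3}M)=o(M)$. The same applies to $j$, so the new utilities satisfy
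$$\tilde u_i\ge V_{vi}/\delta+V_{j'j}-o(M),\qquad\tilde u_j\ge V_{j'j}/\delta+V_{vi}-o(M).$$
By (9) and (10), the gain is at least $V_{vi}-V_{iv}+\tau_{vi}-o(M)$. Stability thus requires
$$\tau_{vi}\le V_{iv}-V_{vi}+o(M)\quad\text{for every }i\in\nu_v.$$

Splitting paths from $v$ by their first link gives $V_{iv}\le\bar z+\delta\sum_{i'\in\nu_v\setminus\{i\}}V_{vi'}$. Summing over $i\in\nu_v$,
$$T_v\le(\beta-1)\sum_{i\in\nu_v}V_{vi}+o(M)=o(M).$$
By (7), $u_v\ge\kappa Mz(x,x)-o(M)$. But $u_v=z(x,x)m_v-\sum_{y\ne x}a(x,y)m_v^y$, where $m_v\le\kappa M$ and every $a(x,y)>0$. So $v$ is $x$-pure.

*Step 5: conclusion.* Call an agent *interior* if all her neighbors share her type. Typical agents are interior by Step 3. By Steps 4 and 3, every neighbor of an interior agent is interior. Errors do not accumulate along paths, because the bound in Step 4 is the same for all interior agents.

The component of a typical agent therefore consists of pure agents of a single type. Choose two types, and let $A$ and $B$ be the unions of the components of their typical agents. ∎

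**Lemma 5.** *Fix $\delta<1$ with $\beta>1$. There is $c>0$ such that, for large $n$, every split network has $U^*-U\ge cnM$.*

*Proof.* We have $n\delta^\ell\le M\le Cn\delta^\ell$. Here and below, $c$ and $C$ denote positive constants independent of $n$, of the network, and of an integer $L$ to be fixed at the end.

*Growth.* Let $i\in A\cup B$ and $1\le d\le3\ell/4$. Suppose $\lambda b^d$ agents lie at distance $d$ from $i$. Then at most $\lambda b^e$ lie at any distance $e\ge d$. Choose $J$ with $\delta^J\le1/4$. Separating the distances below $d$, up to $\ell+J$, and beyond,
$$M\le m_i\le o(M)+C\lambda M+M/4.$$
So $\lambda\ge c$.

*Random bridges.* Give every agent $\kappa$ slots, with her links in distinct slots. Make $K=\lfloor b^{-L}n/\ell\rfloor$ independent draws, each consisting of a uniform slot in $A$ and an independent uniform slot in $B$. For each draw in turn, delete any links in the two slots, and link their owners through these slots unless they are already linked. The quota is respected.

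*Losses.* Fix a shortest path for every connected pair in the original network. A path of length $d$ survives unless a draw touches one of its agents, which has probability at most $(d+1)K/(c_0n)$. For large $n$,
$$\sum_{j\neq i:\ p_{ij}<\infty}(p_{ij}+1)\delta^{p_{ij}-1}\le(\ell+1)\big(\kappa M+n\delta^{\ell-1}\big)\le C\ell M.$$
The expected welfare loss on these pairs is thus at most $Cb^{-L}nM$.

*Gains.* Fix $i\in A$ and $j\in B$, who were not connected. Call a draw *good* if:

- its owners $v\in A$ and $w\in B$ satisfy $p_{iv}+p_{jw}=\ell+L$, with both distances in $[1,3\ell/4]$; and
- neither slot holds a link of the fixed paths from $i$ to $v$ and from $j$ to $w$.

For large $n$ there are at least $\ell/3$ possible values of $p_{iv}$. By the growth bound, a draw is good with probability between $c\ell b^L/n$ and $C\ell b^L/n$. So with probability at least $c$, some draw is good.

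Condition on the index and value of the first good draw. Every other draw is either uniform, or uniform conditional on an event of probability $1-o(1)$. The probability that any of them touches one of the $\ell+L+2$ agents on the two paths is at most $Cb^{-L}$, which is below $1/2$ for large $L$. If none does, the new distance from $i$ to $j$ is at most $\ell+L+1$.

The expected gain over all such pairs is therefore at least $cn^2\delta^{\ell+L}$, and so at least $c\,\delta^LnM$. The expected net change in welfare is at least
$$nMb^{-L}\big(c\beta^L-C\big).$$
Since $\beta>1$, the bracket is positive for a large fixed $L$. ∎

**Proof of Theorem 2.** Take $\eta$ from Lemma 4 and set $\bar\beta=\min\{1+\eta,b\}$.

If $\beta^*<\beta<1$, the claim follows from Corollary 1, since $U^*/n$ is bounded.

If $\beta^*<\beta=1$, some type envies another, and Lemma 4 excludes $\eta$-admissible outcomes for large $n$.

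If $1<\beta<\bar\beta$, choose $\varepsilon$ smaller than both $\eta$ and the constant in Lemma 5. For large $n$, an $\varepsilon$-admissible outcome has a split network by Lemma 4. Lemma 5 then contradicts (3). ∎

**Proof of Theorem 3.** Let $q=20\kappa b^{1-L}$, where $L$ is so large that $q<\min\{1,\delta_0b\}$ and $\delta_1^{-L}>200\kappa b$. We have $\Delta(1,q)=q(1-q)^2$ and $a(1,q)=1-q^2$, so $\beta^*\le q<\beta$. Corollary 1 covers the case $\beta<1$.

Let $\beta\ge1$, and suppose an $\varepsilon$-admissible outcome exists for arbitrarily large $n$. For large $n$ and $d\le\ell-L$ we have $9\kappa b^d/n_1\le1/2$. Also $\sum_{d\le\ell-L}\beta^d=(\beta^{-L}-o(1))M$. By Lemma 2, some agent $v$ of type $1$ has
$$s_v\ge\big(\tfrac12\kappa\beta^{-L}-\varepsilon-o(1)\big)M.$$

Since $|z(1,y)-z(q,y)|\le q$, the position of $v$ is worth at least $u_v-q\kappa M$ to either type. All but boundedly many agents $i$ have $p_{iv}\ge3$ and $\delta^{p_{iv}}\le\varepsilon$. For them, Lemma 3 gives
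$$s_i\ge s_v-q\kappa M-(2C\varepsilon+o(1))M.$$
The remaining agents have $s_i\ge-\varepsilon M$ by (2).

On the other hand, $z(x,y)\le2y$, so the average net payoff is
$$\frac Un\le2\kappa M\cdot\frac1n\sum_jx_j\le(4q+o(1))\kappa M.$$
Combining these bounds gives $\tfrac12\beta^{-L}\le5q+(2C+1)\varepsilon$. Multiplying by $2b^L$,
$$\delta^{-L}\le200\kappa b+2(2C+1)b^L\varepsilon.$$
For small $\varepsilon$ this contradicts the choice of $L$. ∎
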